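# The Limits of Feature Maps for Binomial HMMs with Many Cell Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider spectral learning of Binomial Hidden Markov Models from methylation data on $r$ cell types. The method of Zhang, Mukamel and Chaudhuri applies a fixed feature map to every observation, and its guarantee depends on the smallest singular value of the expected feature matrix. They bound this value for one cell type. We determine the best value that any fixed map of norm at most one, in any dimension, can guarantee for many cell types.

Suppose that the number of states $m$ is a power of two, and that within each cell type any two methylation probabilities are equal or at least $q\le 1/2$ apart. For coverage $c\ge 20/q^2$ and $r\ge cq^2\log_2 m$, the optimum is
$$\Big(\Theta\big(cq^2\log m\,/\,r\big)\Big)^{\frac12\log_2 m},$$
with absolute constants. We also show that their $\ell_1$ guarantee for probability-valued maps requires dimension $\exp(\Omega(r/(cq^2)))$. When $cq^2$ exceeds a constant times $\log m$, we match this up to the constant in the exponent and polynomial factors.

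## 1 Introduction

Methylation studies often compare cell types along the same genome. In a Binomial HMM for such data, each hidden state specifies one methylation probability per cell type. The states of most interest are those in which the cell types disagree.

Zhang, Mukamel and Chaudhuri [1] learn Binomial HMMs in one pass over the data. They apply a feature map, the Beta Map, to every observation and decompose a tensor of feature moments. For one cell type with probabilities $q$ apart, they show that coverage $512/q^2$ makes the expected feature matrix well conditioned. For several cell types they propose concatenating the individual maps, and give no guarantee.

Concatenation can fail at every coverage. Take two cell types and four states with probabilities $(a,a),(a,b),(b,a),(b,b)$. The expected features of the first and last states have the same sum as those of the middle two, so the matrix is singular. A tensor product of maps repairs this example, and one could also try kernels or random features. We ask how well the best such choice can do.

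We answer this with matching bounds. The obstruction is a set of states that differ in $\log_2 m$ cell types, placed against a random background in the others. On this set every fixed map loses a factor of order $\sqrt{r/(cq^2\log m)}$ each time the number of states doubles. Under the assumptions in the abstract, an explicit product map loses no more. At the coverage used in [1], the optimal smallest singular value is therefore $(\Theta(\log m/r))^{\frac12\log_2 m}$ once $r\ge512\log_2m$. Keeping it above $m^{-O(1)}$ requires coverage of order $r/(q^2\log m)$.

We then bound the constant in this law as $r\to\infty$, and study the dimension that probability-valued maps need. Finally, we show that the obstruction is not an artifact of working with singular values: two HMMs with no methylation pattern in common can have almost the same feature moments. All our lower bounds concern maps chosen before seeing the data, as in [1].

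## 2 Preliminaries

### 2.1 The Generative Model

A Markov chain on $m$ states has initial distribution $\pi$ and transition matrix $T$. State $h$ carries a *pattern* $p_h=(p_h^1,\dots,p_h^r)\in[0,1]^r$. At each position, every cell type is read $c$ times. Given the states, all reads are independent, and in state $h$ a read from cell type $j$ is methylated with probability $p_h^j$. The observation is the vector of counts $x=(\mu^1,\dots,\mu^r)$. As in Theorem 1 of [1], the coverage $c$ is fixed.

The *levels* of cell type $j$ are the distinct values among $p_1^j,\dots,p_m^j$. We use two notions of separation, both of which reduce to that of [1] when $r=1$.

- The patterns have *gap* $q$ if they are distinct and the levels of every cell type are at least $q$ apart.
- They have *weak gap* $q$ if every two patterns differ by at least $q$ in some cell type.

### 2.2 Notation

Throughout, $0<q\le1/2$ and $m=2^s$ with $1\le s\le r$. We write
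$$\theta=\arcsin q\le \frac{\pi}{3}q,\qquad \tau=\frac{cq^2s}{r}.$$

A feature map $\phi:\{0,\dots,c\}^r\to\mathbb R^D$ is *normalized* if $\|\phi(x)\|_2\le1$ for all $x$. Since $D$ is arbitrary, this covers every positive semidefinite kernel bounded by one. The map is *stochastic* if every $\phi(x)$ is a probability vector.

The expected feature matrix $C$ has columns $\mathbb E[\phi(x)\mid h]$, and $\sigma_{\min}(C)=\min_{\|v\|_2=1}\|Cv\|_2$. We study
$$\sigma^*=\sup_{\phi\text{ normalized}}\ \ \inf_{p_1,\dots,p_m\text{ with gap }q}\sigma_{\min}(C).$$
The map may depend on $m,r,q,c$, but not on the patterns.

### 2.3 Background: The Feature Rank Condition

The algorithm of [1] runs the tensor method of [2] on estimates of
$$P_{i,j}=\mathbb E[\phi(x_i)\otimes\phi(x_j)],\qquad \mathcal T=\mathbb E[\phi(x_1)\otimes\phi(x_2)\otimes\phi(x_3)],$$
where $i\ne j$ lie in $\{1,2,3\}$. Its sample complexity bound is polynomial in $1/\sigma_{\min}(C)$, among other quantities.

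The Beta Map is stochastic. For $r=1$, $D\ge4/q$ and $c\ge512/q^2$, Theorem 1 of [1] gives $\sigma_{\min}(C)\ge1/(2\sqrt D)$. Its proof establishes the stronger inequality
$$\|Cv\|_1\ge\tfrac12\|v\|_1\quad\text{for all }v. \tag{1}$$
We examine both guarantees for general $r$.

## 3 Constructions

### 3.1 Key Components

**Component 1: Random Cubes.** Choose a uniformly random set $S$ of $k$ cell types. Independently, draw $t$ uniformly from $[-\theta,\theta]^r$. The *random $k$-cube* consists of the $2^k$ patterns $p_\varepsilon$, for $\varepsilon\in\{\pm1\}^S$, given by
$$p_\varepsilon^j=\frac{1+\varepsilon_jq}{2}\quad(j\in S),\qquad p_\varepsilon^j=\frac{1+\sin t_j}{2}\quad(j\notin S).$$
These patterns have gap $q$.

The background outside $S$ is what makes the cube hard at high coverage. If all probabilities were $(1\pm q)/2$, a map could round the counts and remove nearly all the noise. With a random background, a map that is sensitive to a cell type when it lies in $S$ also picks up its noise when it does not.

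**Component 2: The Window Map.** Let $d=\lceil3/q\rceil$. Define $\chi:[0,1]\to\mathbb R^{d+1}$ by
$$\chi_i(u)=\cos\!\big(\tfrac\pi2(du-i)\big)\,\mathbf 1\{|du-i|\le1\},\qquad i=0,\dots,d.$$
This curve moves between consecutive basis vectors along quarter circles. Thus it has unit norm and is $(\pi d/2)$-Lipschitz. Also, $\chi(u)\perp\chi(u')$ whenever $|u-u'|\ge2/d$.

With $w=\min\{\tau,1\}/8$, the Window Map is
$$\phi(x)=\bigotimes_{j=1}^r\psi(\mu^j),\qquad \psi(\mu)=\big(\sqrt{1-w},\ \sqrt w\,\chi(\mu/c)\big).$$
It is normalized, and its kernel takes $O(r)$ operations to evaluate. The constant coordinate limits the noise contributed by each cell type.

**Component 3: Sparse Submatrices.** For one cell type, the Gram matrix of the expected features can have eigenvalues of order $w$. The tensor product over all cell types can then have exponentially small eigenvalues. However, only $m$ of its rows and columns are used. Lemma 2 shows that such a submatrix pays the factor of order $w$ only $\log_2m$ times.

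### 3.2 Extension: Stochastic Maps

The numbers $\prod_j\chi_{i_j}(\mu^j/c)^2$ form a probability distribution on $\{0,\dots,d\}^r$. To obtain a stochastic map of much smaller dimension, we sample from this distribution with the same random seed for all observations. Observations from one state then usually land in a short list of indices, and hashing keeps the lists apart. Appendix C gives the details.

## 4 Performance Guarantees and Limits

Our main result determines $\sigma^*$ up to an absolute constant in the base.

**Theorem 1 (Optimal conditioning).**

(a) For every $c\ge1$,
$$\sigma^*\le(2c\theta^2)^{s/2}\binom rs^{-1/2}\le(2.2\,\tau)^{s/2}.$$

(b) Suppose $c\ge20/q^2$. For all patterns with gap $q$, the Window Map satisfies
$$\sigma_{\min}(C)\ge\big(\min\{\tau,1\}/50\big)^{s/2}.$$
Some normalized map of dimension $O(mrs\log(cr))$ achieves a quarter of this bound.

Thus, for $c\ge20/q^2$, we have $\sigma^*\ge m^{-O(1)}$ if and only if $c=\Omega(r/(q^2\log m))$.

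Part (a) holds on average over the random cube, so it also applies to randomly drawn maps. The loss comes from fixing the map in advance. If $S$ were known, the Window Map on those $s$ cell types would give $\sigma_{\min}(C)\ge m^{-3}$ on the same instance, provided $c\ge20/q^2$.

When $r$ is large compared with the other parameters, we can treat every coverage and locate the constant.

**Theorem 2 (The limit of many cell types).** Fix $m$, $q$ and $c$. If $c<\min\{m-1,\lfloor1/q\rfloor\}$, then $\sigma^*=0$. Otherwise, as $r\to\infty$,
$$1-o(1)\ \le\ \frac{\sigma^*}{(2\tau/e)^{s/2}}\ \le\ (e\sqrt s)^{1/2}\Big(\frac{\theta}{q}\Big)^{s}+o(1).$$
If $c\ge m-1$, the order $r^{-s/2}$ is also attainable uniformly over patterns with weak gap $q$.

The bases of the two bounds differ by a factor $(e\sqrt s)^{1/s}(\theta/q)^2$, which tends to one as $m\to\infty$ and $q\to0$. We do not know whether Theorem 1(b), which is uniform in $m$, extends to the weak gap.

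Next we turn to the $\ell_1$ guarantee.

**Theorem 3 (Optimal dimension).**

(a) If a stochastic map satisfies (1) for all patterns with gap $q$, then $\log_2D\ge r/(71cq^2)$.

(b) If $c\ge23\ln(80m)/q^2$, some stochastic map satisfies (1) for all patterns with weak gap $q$ and has
$$\log D=O\Big(\frac r{cq^2}+\log(mr\log c)\Big).$$

For comparison, the tensor product of $r$ Beta Maps with $D\ge4/q$ bins each has log-dimension at least $r\log(4/q)$. The reduced-dimension maps in Theorems 1(b) and 3(b) come from existence arguments, and we make no claim about their running time.

Finally, the obstruction affects the recovery of the patterns themselves.

**Theorem 4 (Indistinguishable models).** Let $k=s+1\le r$. Let $\pi$ be uniform and $T=\frac12I+\frac1{2m}\mathbf 1\mathbf 1^\top$, so that $\sigma_{\min}(T)=1/2$. In each case below there are two $m$-state models with these $\pi,T$ and with gap $q$, such that every pattern of one is at $\ell_\infty$ distance $q$ from every pattern of the other.

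(a) Given any normalized $\phi$, the models can be chosen so that their moments $P_{i,j}$ and $\mathcal T$ all differ by at most $10(4cq^2k/r)^{k/2}$ in Frobenius norm.

(b) Given any stochastic $\phi$ with $D\ge2m$, replace each observation $x_t$ by a symbol drawn independently from $\phi(x_t)$. For any sequence length $l$, the models can be chosen so that their symbol sequences are within total variation distance
$$4l\,\big(18k^2cq^2\log_2D\,/\,r\big)^{k/2}.$$

The analysis in [1] controls sampling error through a bound of order $M^{-1/2}$ on the moments, where $M$ is the number of sampled triples. Consider any procedure that tolerates arbitrary moment errors of size $M^{-1/2}$. By (a), it needs $M=\Omega((r/(4cq^2k))^k)$ to locate even one pattern with error below $q/2$. Part (b) applies to every estimator that works from a categorical conversion of the whole sequence.

## 5 Related Work

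The algorithm of [1] builds on the tensor method of [2], which was kernelized in [3]. Lower bounds for HMMs are known for small output alphabets [4] and for nearly independent two-state models [5]. Dimension-free conditioning bounds are known for specific features, including multilinear moments [6] and Gaussian kernels [7]. These works do not optimize over feature maps, and we know of no earlier determination of $\sigma^*$.

Applying Bessel's inequality to parities is the standard route to lower bounds for statistical queries [8] and kernels [9]. Lemma 1(a) applies it to products of score functions. The random background lets us do so at a cost linear in the coverage for each cube direction. The case $k=1$ of Lemma 1(b) is essentially the bound of Barnes, Han and Özgür [10] on the Fisher information of a quantized sample.

The closest work to Lemma 2 concerns noisy population recovery. For $m$ binary strings observed with correlation $\rho$, the dependence on $m$ was shown to be $m^{O_\rho(\log m)}$ by Wigderson and Yehudayoff [11], $m^{O_\rho(\log\log m)}$ by Lovett and Zhang [12], and $m^{\tilde O(1/\rho^4)}$ by De, Saks and Tang [13]. We take from [11, 12] the idea that restricting to a minority value halves the support. The weak-gap part of Theorem 2 adapts the partial identification argument of [11]. Matching Theorem 1(a) requires the exact exponent $\log_2m$, which these bounds do not provide.

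Cosine windows and rounding with shared randomness come from the spherical cubes of Kindler, O'Donnell, Rao and Wigderson [14]. The lists in Appendix C follow the Poisson matching method [15], and the reduction to few seeds follows Newman [16].

## A Lower Bounds – Proofs of Theorems 1(a), 3(a) and 4

### A.1 Alternating Sums over a Random Cube

Let $f$ be an $\mathbb R^D$-valued function of $n$ reads per cell type. For the random $k$-cube, define
$$\Delta f=\sum_{\varepsilon}\Big(\prod_{j\in S}\varepsilon_j\Big)\,\mathbb E_{p_\varepsilon}f.$$

**Lemma 1.** The following bounds hold, with expectations taken over the cube.

(a) If $\|f\|_2\le1$ everywhere, then $\mathbb E\|\Delta f\|_2\le(4n\theta^2)^{k/2}\binom rk^{-1/2}$.

(b) If $f$ is stochastic and $D\ge2^k$, then $\mathbb E\|\Delta f\|_1\le(64n\theta^2\log_2D/r)^{k/2}$.

*Proof.* Write $\mathbb E_t$ for expectation under the pattern $p^j=(1+\sin t_j)/2$. Set
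$$Z_j=\frac{\mu^j-np^j}{\sqrt{np^j(1-p^j)}},\qquad Z_S=\prod_{j\in S}Z_j.$$
Under $\mathbb E_t$, the variables $Z_S$ are orthonormal.

Since $dp^j/dt_j=\sqrt{p^j(1-p^j)}$, the score with respect to $t_j$ is $\sqrt nZ_j$. The likelihood factors over cell types, so the mixed derivative of $\mathbb E_tf$ in the variables $t_S$ is $n^{k/2}\mathbb E_t[fZ_S]$. Its integral over $[-\theta,\theta]^S$ is $\Delta f$. Hence, for any norm,
$$\mathbb E\|\Delta f\|\le(4n\theta^2)^{k/2}\ \operatorname*{avg}_{t}\ \operatorname*{avg}_{|S|=k}\big\|\mathbb E_t[fZ_S]\big\|. \tag{2}$$
Here $t$ is uniform on all of $[-\theta,\theta]^r$, whatever $S$ is. We may therefore fix $t$ and average over $S$.

For (a), Bessel's inequality in each coordinate gives
$$\sum_{|S|=k}\|\mathbb E_t[fZ_S]\|_2^2\le\mathbb E_t\|f\|_2^2\le1.$$
By Cauchy–Schwarz, the inner average in (2) is at most $\binom rk^{-1/2}$.

For (b) we use hypercontractivity [17, Chapter 10]. If $g$ has degree at most $k$ in independent bits, each taking each value with probability at least $\lambda$, then for $u\ge2$,
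$$\|g\|_{L^u}\le\big(\sqrt{u-1}\,\lambda^{1/u-1/2}\big)^k\|g\|_{L^2}.$$
Our reads allow $\lambda=1/4$, so the factor is at most $(4u)^{k/2}$.

Put $\alpha_i=\mathbb E_tf_i$ and $g_i=\sum_{|S|=k}\mathbb E_t[f_iZ_S]Z_S$. Since $0\le f_i\le1$, Hölder's inequality gives
$$\|g_i\|_{L^2}^2=\mathbb E_t[f_ig_i]\le\alpha_i^{1-1/u}(4u)^{k/2}\|g_i\|_{L^2}.$$
Take $u=2\log_2D/k\ge2$. Since $\sum_i\alpha_i=1$, we have $\sum_i\alpha_i^{1-1/u}\le D^{1/u}=2^{k/2}$. Using $\binom rk\ge(r/k)^k$, the inner average in (2) is at most
$$\binom rk^{-1/2}\sum_i\|g_i\|_{L^2}\le\Big(\frac kr\Big)^{k/2}(8u)^{k/2}=\Big(\frac{16\log_2D}{r}\Big)^{k/2}.\qquad\blacksquare$$

### A.2 Putting It Together

*Proof of Theorem 1(a).* Use the random $s$-cube and the vector $v_\varepsilon=\prod_j\varepsilon_j$. Then $Cv=\Delta\phi$ and $\|v\|_2=2^{s/2}$, so Lemma 1(a) gives the first bound. The second follows from $\binom rs\ge(r/s)^s$ and $2\theta^2\le2.2q^2$. ∎

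*Proof of Theorem 3(a).* Inequality (1) forces $D\ge m$. For the same $v$ we have $\|v\|_1=2^s$, so Lemma 1(b) gives
$$\tfrac12\le(16c\theta^2\log_2D/r)^{s/2}.$$
Since $s\ge1$, this implies $\log_2D\ge r/(64c\theta^2)\ge r/(71cq^2)$. ∎

*Proof of Theorem 4.* Draw a random $k$-cube. Give one model the $m$ patterns with $\prod_j\varepsilon_j=1$, and give the other model the remaining $m$ patterns.

At each step the chain keeps its state with probability $1/2$ and otherwise redraws it uniformly. The redraws cut the sequence into blocks, and the cuts have the same law in both models. Given the cuts, the blocks have independent uniform states.

Let $f_L=\phi(x_1)\otimes\cdots\otimes\phi(x_L)$. For $L$ positions in one block, this is a function of $Lc$ reads per cell type. Its expectations in the two models differ by $\Delta f_L/m$.

(a) Put $e_L=\|\Delta f_L\|_2/m$. Lemma 1(a) gives $\mathbb Ee_L\le2(Lc\theta^2k/r)^{k/2}$.

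Given the cuts, each moment is a tensor product of block moments of norm at most one. Replacing one factor at a time shows that every moment differs between the models by at most $3e_1+e_2+e_3$. This quantity has expectation at most $10(3c\theta^2k/r)^{k/2}$, so some cube meets the stated bound.

(b) Since $f_L$ is stochastic of dimension $D^L$, Lemma 1(b) bounds the expected total variation distance for a block of length $L$ by
$$2^{-k}\,\mathbb E\|\Delta f_L\|_1\le L^k(16c\theta^2\log_2D/r)^{k/2}.$$
Total variation is subadditive over independent blocks, and the expected number of blocks of length $L$ is at most $l\,2^{1-L}$.

The sum $\sum_{L\ge1}2^{-L-1}L^k$ is the number of ordered partitions of a $k$-element set, which is at most $k^k$. Hence the expected distance is at most $4l(16k^2c\theta^2\log_2D/r)^{k/2}$. Finally, $16\theta^2\le18q^2$. ∎

## B Product Maps – Proofs of Theorems 1(b) and 2

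### B.1 Small Submatrices of a Tensor Product

**Lemma 2.** Let $K_1,\dots,K_r$ be positive semidefinite matrices with unit diagonal, and let $0<z\le1/3$. Suppose one of the following holds.

(i) $K_j\succeq zI$ for every $j$.

(ii) For every $j$, $K_j\succeq\epsilon zI$ and every $2\times2$ principal submatrix of $K_j$ is $\succeq zI$. Here $\epsilon>0$, and $z$ is below a positive threshold depending only on $m$ and $\epsilon$.

Then every $m\times m$ principal submatrix of $K=K_1\otimes\cdots\otimes K_r$ has smallest eigenvalue at least $(z/(1+z))^s$.

*Proof.* Define $\gamma\ge2$ by $2^\gamma=1+1/z$. We show by induction on $r$ that a vector $v$ with $N$ nonzero entries, $1\le N\le m$, satisfies
$$v^\top Kv\ge N^{-\gamma}\|v\|_2^2.$$
This suffices because $m^{-\gamma}=(z/(1+z))^s$. The case $r=0$ is trivial.

Split $v$ according to its last index into nonzero slices $v_a$, $a\in A$. Let $v_a$ have $\beta_aN$ nonzero entries, so that $\sum_a\beta_a=1$. If $|A|=1$, the induction hypothesis applies directly. Otherwise we use the following claim, proved below. Write $K_r[A]$ for the principal submatrix indexed by $A$.

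**Claim 1.** There is $y>0$ such that $K_r[A]\succeq yI$ and the numbers $b_a=y(\beta_a^{-\gamma}-1)$ satisfy $\sum_a1/(1+b_a)\le1$.

Write $K_r[A]-yI=\sum_\ell u_\ell u_\ell^\top$, and let $Q$ be the quadratic form of $K_1\otimes\cdots\otimes K_{r-1}$. Then
$$v^\top Kv=\sum_\ell Q\Big(\sum_au_{\ell,a}v_a\Big)+y\sum_aQ(v_a).$$
Each vector in the first sum has at most $N$ nonzero entries. Apply the induction hypothesis to every term. With $t_a=\|v_a\|_2$, and using that the entries of $K_r$ lie in $[-1,1]$, we obtain
$$
\begin{aligned}
N^\gamma\,v^\top Kv&\ge\sum_{a,a'}(K_r-yI)_{a,a'}\langle v_a,v_{a'}\rangle+y\sum_a\beta_a^{-\gamma}t_a^2\\
&\ge\sum_a(1+b_a)t_a^2-\Big(\sum_at_a\Big)^2+\sum_at_a^2.
\end{aligned}
$$
By Claim 1 and Cauchy–Schwarz, $(\sum_at_a)^2\le\sum_a(1+b_a)t_a^2$. So the right side is at least $\|v\|_2^2$. ∎

*Proof of Claim 1.* First suppose that (i) holds or that $|A|=2$. Take $y=z$ and set
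$$g(\beta)=\frac1{1+z(\beta^{-\gamma}-1)}.$$
Then $g(1/2)=1/2$. On $(0,1/2]$, the derivative of $\beta/g(\beta)$ is
$$1-z-(\gamma-1)z\beta^{-\gamma}\le1-z-(1+z)<0.$$
So $g(\beta)/\beta$ increases on this interval and is at most one there. If every $\beta_a\le1/2$, then $\sum_ag(\beta_a)\le1$ as required.

Otherwise the largest fraction is $1-\beta$ with $0<\beta<1/2$. By the same monotonicity, the other fractions together contribute at most $g(\beta)$. It remains to show $g(\beta)+g(1-\beta)\le1$, which is equivalent to
$$(\beta^{-\gamma}-1)\big((1-\beta)^{-\gamma}-1\big)\ge z^{-2}. \tag{3}$$
Put $\beta=1/(1+e^u)$ and $F(u)=\ln((1+e^u)^\gamma-1)$. Then $F'(u)=\gamma(1-\beta)/(1-\beta^\gamma)$. The chord slope $(1-\beta^\gamma)/(1-\beta)$ increases with $\beta$, and $\beta$ decreases with $u$, so $F$ is convex. Thus $F(u)+F(-u)\ge2F(0)$, which is (3).

Now suppose that (ii) holds and $|A|\ge3$. Take $y=\epsilon z$ and order the fractions as $\beta_1\ge\beta_2\ge\cdots$. Each is at least $1/m$, so $\beta_1+\beta_2\le1-1/m$. Consequently
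$$\beta_2\le\tfrac12(1-1/m),\qquad\beta_1\beta_2\le\tfrac14(1-1/m)^2.$$

Let $G=(1-1/m)^{-\gamma}$, which tends to infinity as $z\to0$. Once $G\ge2$, every $\beta_a^{-\gamma}$ is at least two. Since $z\ge2^{-\gamma}$, this gives $b_a\ge\frac\epsilon2(2\beta_a)^{-\gamma}$. Hence $b_2\ge\epsilon G/2$ and $b_1b_2\ge\epsilon^2G^2/4$.

For $z$ small enough in terms of $m$ and $\epsilon$, we therefore have $m/b_2+m/(b_1b_2)\le1$. It follows that
$$\sum_{a\ge2}\frac1{1+b_a}\le\frac m{b_2}\le\frac{b_1}{1+b_1}=1-\frac1{1+b_1}.\qquad\blacksquare$$

We apply the lemma to maps $\phi=\bigotimes_j\psi(\mu^j)$ with $\|\psi\|_2=1$. Let $\Psi(a)=\mathbb E\psi(\mu)$ for $\mu\sim\mathrm{Bin}(c,a)$. Let $K_j$ be the Gram matrix of the unit vectors $\Psi(a)/\|\Psi(a)\|_2$, as $a$ ranges over the levels of cell type $j$. Since $\|\Psi(a)\|_2\le1$, this normalization does not decrease the smallest eigenvalue of the Gram matrix.

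Column $h$ of $C$ is $\bigotimes_j\Psi(p_h^j)$. So whenever Lemma 2 applies,
$$\sigma_{\min}(C)^2\ge\Big(\min_{a\in[0,1]}\|\Psi(a)\|_2^2\Big)^r\Big(\frac z{1+z}\Big)^s. \tag{4}$$

### B.2 Proof of Theorem 1(b)

**One cell type.** Let $\bar\chi(a)=\mathbb E\chi(\mu/c)$ for $\mu\sim\mathrm{Bin}(c,a)$. The Lipschitz bound and $d\le3.5/q$ give
$$\mathbb E\|\chi(\mu/c)-\chi(a)\|_2^2\le\eta:=\frac{\pi^2d^2}{16c}\le\frac8{cq^2}\le0.4.$$
Since $\chi$ has unit norm, $\|\bar\chi(a)\|_2^2\ge1-\eta$ and $\langle\chi(a),\bar\chi(a)\rangle\ge1-\eta/2\ge0.8$.

As $a$ ranges over the levels of a cell type, the vectors $\chi(a)$ are orthonormal. For distinct levels $a,b$ we have $|a-b|-2/d\ge|a-b|/3$. By Hoeffding's inequality,
$$0\le\langle\chi(a),\bar\chi(b)\rangle\le\mathbb P_b\big(|\mu/c-a|<2/d\big)\le e^{-2c(a-b)^2/9}.$$
The off-diagonal row and column sums of the matrix $(\langle\chi(a),\bar\chi(b)\rangle)$ are therefore at most $2\sum_{i\ge1}e^{-4i^2}<0.04$. Its smallest singular value is at least $0.76$. Hence the Gram matrix of the vectors $\bar\chi(a)$ is $\succeq I/2$.

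**All cell types.** It follows that Lemma 2(i) applies with $z=w/2$, and that $\|\Psi(a)\|_2^2\ge1-w\eta$. Our choice of $w$ gives $w\eta\le\min\{s/r,\,0.05\}$. Therefore
$$(1-w\eta)^r\ge e^{-1.03s},\qquad\frac z{1+z}\ge\frac{\min\{\tau,1\}}{17}.$$
Since $17e^{1.03}<50$, inequality (4) proves the bound. Call this bound $\sigma$.

**Reducing the dimension.** We use the subspace embedding theorem [18]. Given $N$ subspaces of dimension at most $m$, some linear map $\Pi$ into dimension $O(m+\log N)$ multiplies the norm of each of their vectors by a factor in $[1/2,3/2]$.

Let $\zeta=\sigma/(24cr\sqrt m)$. Within the set of configurations with gap $q$, choose a $\zeta$-net in $\ell_\infty$ of size at most $(1+1/\zeta)^{mr}$. Apply the theorem to the column spaces of $C$ on the net and to the lines through the $(c+1)^r$ vectors $\phi(x)$. The map $\frac23\Pi\phi$ is then normalized and achieves $\sigma/3$ on the net.

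Moving a pattern by $\zeta$ changes the law of an observation by at most $cr\zeta$ in total variation. So, for the new map, passing to the nearest net point changes $C$ by at most $2cr\zeta\sqrt m=\sigma/12$ in operator norm. The new map therefore achieves $\sigma/4$ everywhere. Its dimension is $O(mr\log(1/\zeta))=O(mrs\log(cr))$. ∎

### B.3 Proof of Theorem 2

**Low coverage.** Suppose $c<\min\{m-1,\lfloor1/q\rfloor\}$. Take $c+2$ patterns with first coordinates $0,q,\dots,(c+1)q$ and all other coordinates zero. Their laws are supported on $c+1$ observations, so they are linearly dependent. Completing them to $m$ patterns with coordinates in $q\mathbb Z\cap[0,1]$ shows that $\sigma^*=0$.

**Upper bound.** This follows from Theorem 1(a), because $r^s/\binom rs\to s!\le e\sqrt s\,(s/e)^s$.

**Lower bound.** Now suppose $c\ge\min\{m-1,\lfloor1/q\rfloor\}$. Every cell type then has at most $c+1$ levels. The corresponding binomial probability vectors are linearly independent, since their factorial moments form a Vandermonde matrix up to scaling. By compactness, their Gram matrix is $\succeq\lambda_0I$ for some $\lambda_0=\lambda_0(q,c)>0$.

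Fix $\delta\in(0,1)$. Set $V=1/(4c)+\delta$ and $w=s/(Vr)$, so that $w\to0$. With $e_\mu$ the standard basis of $\mathbb R^{c+1}$, use the product map built from
$$\psi(\mu)=\Big(\sqrt{1-\delta w}\,\cos\frac{\sqrt w\mu}c,\ \ \sqrt{1-\delta w}\,\sin\frac{\sqrt w\mu}c,\ \ \sqrt{\delta w}\,e_\mu\Big).$$
Put $g(\mu)=(\mu/c,\sqrt\delta\,e_\mu)$. Expanding the cosine gives
$$\langle\psi(\mu),\psi(\mu')\rangle=1-\tfrac w2\|g(\mu)-g(\mu')\|_2^2+O(w^2).$$

Let $\bar g(a)$ and $V(a)\le V$ be the mean and total variance of $g$ under $\mathrm{Bin}(c,a)$. Averaging over independent $\mu$ and $\mu'$ gives, uniformly in $a$ and $b$,
$$\|\Psi(a)\|_2^2=1-wV(a)+O(w^2),\qquad (K_j)_{a,b}=1-\tfrac w2\|\bar g(a)-\bar g(b)\|_2^2+O(w^2).$$

Distinct levels have $\|\bar g(a)-\bar g(b)\|_2\ge q$. Set $z=(1-\delta)wq^2/2$. For large $r$, the off-diagonal entries of $K_j$ lie in $[0,1-z]$, so its $2\times2$ principal submatrices are $\succeq zI$. The last block of $\psi$ gives $K_j\succeq\delta w\lambda_0I\succeq\delta\lambda_0zI$.

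Thus Lemma 2(ii) applies for large $r$, with $\epsilon=\delta\lambda_0$. By (4),
$$\liminf_{r\to\infty}\ r^s(\sigma^*)^2\ge e^{-s}\Big(\frac{(1-\delta)q^2s}{2V}\Big)^s.$$
Letting $\delta\to0$ gives $(2cq^2s/e)^s$, as claimed.

**Weak gap.** Suppose $c\ge m-1$. Given at least two of the patterns, some cell type has values spanning at least $q$. These values split into two nonempty groups at distance at least $q/m$. Keep the smaller group and repeat. After at most $s$ rounds one pattern $p_h$ remains. Each discarded pattern $p_{h'}$ differs from it by at least $q/m$ in the cell type $j(h')$ used to discard it.

Define
$$g_h(p)=\prod_{h'\text{ discarded}}\frac{p^{j(h')}-p_{h'}^{j(h')}}{p_h^{j(h')}-p_{h'}^{j(h')}}.$$
It equals one at $p_h$ and vanishes at the discarded patterns. Use a separate read for each factor and condition on the counts. This expresses $g_h(p)$ as the expectation of a function of at most $s$ counts, bounded by $B=(m/q)^{m-1}$.

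Apply this procedure to all $m$ patterns, remove the pattern it selects, and repeat on those that remain. The resulting matrix $U=(g_h(p_{h'}))$ is triangular, with unit diagonal and entries bounded by $B$. Hence $\|U^{-1}\|$ is bounded in terms of $m$ and $q$.

Let $\phi$ concatenate the indicator vectors of $(\mu^j)_{j\in S}$ over all $|S|=s$, scaled by $\binom rs^{-1/2}$. This map is normalized. We have $U=LC$ for a matrix $L$ whose rows have norm at most $B(c+1)^{s/2}\binom rs^{1/2}$. Thus $\sigma_{\min}(C)\ge1/(\|L\|\|U^{-1}\|)=\Omega(r^{-s/2})$. ∎

## C Proof of Theorem 3(b)

For $i\in\{0,\dots,d\}^r$, let
$$W_x(i)=\prod_j\chi_{i_j}(\mu^j/c)^2.$$
This is a probability distribution in $i$. Let $\bar W_h=\mathbb E[W_x\mid h]$ and $J=16r/(cq^2)$.

**Lemma 3.** Draw $x$ from state $h$, and then $I$ from $W_x$. The variable $\ell=\ln(W_x(I)/\bar W_h(I))$ exceeds $40(J+1)$ with probability at most $1/40$.

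*Proof.* Write $\mathrm{Ent}(F)=\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF$. For one bit of bias $a$, the logarithmic Sobolev inequality [19] states that
$$\mathrm{Ent}(g^2)\le a(1-a)\frac{\ln a-\ln(1-a)}{2a-1}\,\big(g(1)-g(0)\big)^2,$$
with the coefficient extended by continuity. The logarithmic mean is at least the geometric mean, so this coefficient is at most $\sqrt{a(1-a)}\le1/2$.

Entropy is subadditive over independent bits, and changing one read moves $\chi(\mu/c)$ by at most $\pi d/(2c)$. Therefore
$$\sum_{i=0}^d\mathrm{Ent}\big(\chi_i(\mu/c)^2\big)\le\frac c2\Big(\frac{\pi d}{2c}\Big)^2\le\frac{16}{cq^2}.$$
The left side is the contribution of one cell type to $\mathbb E\ell$, so $\mathbb E\ell\le J$.

The negative part of $\ell$ has expectation at most $\mathbb Ee^{-\ell}\le1$. Markov's inequality applied to the positive part finishes the proof. ∎

**One seed.** Put $\Lambda=4e^{40(J+1)}$ and $B=\lceil40m\Lambda\rceil$. A seed consists of independent standard exponential variables $\xi_i$ and an independent, uniformly random function $H:\{0,\dots,d\}^r\to\{1,\dots,B\}$. Define
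$$I(x)=\arg\min_i\ \xi_i/W_x(i).$$
For fixed $x$, the index $I(x)$ has law $W_x$, and the minimum value is a standard exponential variable.

Fix patterns with weak gap $0.98q$. For each pair of states, choose a cell type in which they differ by at least this much. Let $V_h$ be the set of indices $i$ such that $|i_j/d-p_h^j|<0.49q$ for every cell type $j$ chosen for a pair containing $h$. The sets $V_h$ are disjoint. Define
$$L_h=\{i\in V_h:\xi_i\le\Lambda\bar W_h(i)\},\qquad S_h=H(L_h)\setminus\bigcup_{h'\ne h}H(L_{h'}).$$
The sets $S_h$ are disjoint, and $\mathbb E|L_h|\le\Lambda$.

Draw a seed, and independently draw $x$ from state $h$. Write $I=I(x)$. Each of the following events has probability at most $1/40$.

1. $I\notin V_h$. Since $|I_j/d-\mu^j/c|\le q/3$, this requires $|\mu^j/c-p_h^j|\ge0.15q$ in one of at most $m$ cell types. Its probability is at most $2me^{-0.045cq^2}\le1/40$.
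2. $\xi_I>4W_x(I)$. This has probability $e^{-4}$.
3. $W_x(I)>e^{40(J+1)}\bar W_h(I)$. This is bounded by Lemma 3.
4. $H(I)=H(i)$ for some $i\ne I$ in $\bigcup_{h'}L_{h'}$. This has probability at most $m\Lambda/B$.

Outside the first three events, $I\in L_h$. Outside all four, $H(I)\in S_h$. So $H(I)\in S_h$ with probability at least $0.9$.

**Finitely many seeds.** Consider the configurations with weak gap $0.98q$ whose probabilities are multiples of $1/(40cr)$. There are at most $(40cr+1)^{mr}$ of them.

Draw $R$ independent seeds. For a fixed configuration and state, average the conditional success probability over these seeds. By Hoeffding's inequality, this average is below $0.8$ with probability at most $e^{-R/50}$. By a union bound, some choice of $R=O(mr\log(cr))$ seeds gives an average of at least $0.8$ for all these configurations and states.

Fix such seeds. Let $\phi(x)$ be the uniform distribution on the pairs $(b,H_b(I_b(x)))$, for $b=1,\dots,R$. This map is stochastic of dimension $D=RB$, which obeys the stated bound.

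**Conclusion.** Given any patterns with weak gap $q$, round each probability to the nearest multiple of $1/(40cr)$. The rounded patterns have weak gap $0.98q$, and each observation law moves by at most $1/80$ in total variation.

Hence there are $m$ disjoint sets of coordinates such that column $h$ of $C$ has mass at least $0.8-1/80>3/4$ on the $h$-th set. As in [1], split each column into its parts inside and outside its own set. This gives
$$\|Cv\|_1\ge\tfrac34\|v\|_1-\tfrac14\|v\|_1=\tfrac12\|v\|_1.\qquad\blacksquare$$
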